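# Maximally Permissive and Delay-Robust Distributed Control of Timed Discrete-Event Systems over Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cai, Gan and Wonham showed how to test whether given local controllers of a timed discrete-event system tolerate communication delay. In this paper we determine what the best possible local controllers can achieve. The agents share only the clock event *tick* and are linked by a strongly connected network of reliable FIFO channels. Each channel has an upper delay bound, either a positive integer or infinity, and no lower bound. Controllers may use unbounded memory and exchange arbitrary messages.

First, we consider nonblocking synthesis and the existence of a delay-robust implementation of a given supervisor. Both are decidable on a network exactly when every two agents allowed to force events are joined, in at least one direction, by a path of bounded-delay channels. On such a network every achievable behavior lies in one of finitely many maximal ones, which are regular and computable. Next, if only one agent forces events, every solvable problem has a unique optimal behavior, even under unbounded delay, and the maximal delay bound over all controllers is computable. Both statements fail with two forcing agents. Finally, we illustrate the results on a small tap-changer model.

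## I. Introduction

Supervisor localization [1], [2] converts a monolithic supervisor into local controllers, one for each agent of the plant. Together these reproduce the optimal nonblocking behavior, provided that communication is instantaneous.

Zhang, Cai, Gan and Wonham introduced *delay-robustness* to express that the behavior survives communication delay [3], [4]. For timed discrete-event systems (TDES) [5], they test this property and compute the largest tolerable delay in ticks [4]. Their tests apply to a given set of controllers. When a test fails, it does not tell us whether other controllers would succeed, or how much behavior must be given up if none does. The paper [4] closes by asking which global interconnection properties govern delay-robustness.

In this paper we answer these questions for strongly connected networks of reliable FIFO channels. As in [4], the agents share only *tick*, and delays have upper bounds but no lower bounds. The memory of the controllers and the content of their messages are unrestricted. Call an agent a *forcer* if it is allowed to have forcible events. Call the network *ordered* if, for every two forcers, one can reach the other through channels of bounded delay. We prove the following.

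1. On an ordered network, the maximal nonblocking behaviors are finite in number, regular and computable, and they contain every achievable behavior. It is also decidable whether a given supervisor has a delay-robust implementation (Theorem 1).
2. On every other network, both solvability and implementability are undecidable (Theorem 2).
3. With one forcer, a solvable problem has a unique optimal behavior. It depends on the network only through the shortest-path delays to the forcer, and the maximal delay bound is computable (Theorems 3 and 4). With two forcers, an optimum need not exist and the bound is not computable (Theorem 5).

The main step is a normal form. Any system of controllers can be replaced, without losing behavior, by one in which a single agent takes snapshots and issues plans from a finite list. Each plan remains safe if no further snapshot ever succeeds.

Synthesis under delay has mostly been studied with the transmitted information fixed in advance [6]–[8]. In that setting Tripakis proved undecidability for untimed systems with unbounded delay [6]. Zhang and Cai obtain a computable solution by imposing the stronger condition of relative coobservability [7]. Additional communication is used for locking in [9] and for pooling knowledge in [10].

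Our ordering condition belongs to the family of hierarchy conditions in synchronous distributed synthesis [11]–[15]. See [16] for a recent classification for two processes with unreliable links. We use a theorem of [15] as a subroutine, and our undecidability proof adapts the classical two-player argument. Those models proceed in lock-step rounds. Here any number of exchanges may take place between two ticks, and permissiveness, nonblocking and delay-robustness all depend on them. Our protocol borrows the double collect of [17] and the expiring permissions of [18].

The paper is organized as follows. Sect. II formulates the problem, and Sect. III characterizes the networks on which it is decidable. Sect. IV treats the optimal behavior and the maximal delay bound. Sect. V gives an example and Sect. VI concludes. The longer proofs are in the appendices.

## II. Distributed Control of TDES over a Network

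### A. Preliminaries on TDES

The plant $\mathbf G$ is the synchronous product of finite deterministic generators $\mathbf G_1,\dots,\mathbf G_N$, where $N\ge2$. Agent $\mathbf G_i$ has event set $\Sigma_i=A_i\cup\{tick\}$, and the sets $A_i$ are pairwise disjoint. Let $\Sigma=\bigcup_i\Sigma_i$. Each event other than $tick$ is either prohibitible or uncontrollable, and may in addition be forcible.

As usual [5], no agent has a cycle without $tick$. Hence the number of events between two ticks is bounded. We divide a string into *intervals* $0,1,2,\dots$, where interval $k$ ends with the $(k+1)$-th tick.

Let $P_i$ be the natural projection onto $\Sigma_i^*$. Write $s\sim s'$ if $P_is=P_is'$ for all $i$. Such strings differ only in how events of different agents are ordered within an interval, and they lead to the same plant state.

A *pattern* at a state $q$ of $\mathbf G_i$ is a set of events defined at $q$ with two properties:

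- It contains every uncontrollable event defined at $q$.
- If it omits $tick$ although $tick$ is defined at $q$, then it contains a forcible event.

The specification is a regular language $E\subseteq L_m(\mathbf G)$. Let $\mathbf H=(X,\Sigma,\xi,x_0,X_m)$ be the reachable product of $\mathbf G$ with the minimal complete automaton of $E$, so that $L(\mathbf H)=L(\mathbf G)$ and $L_m(\mathbf H)=E$. Two strings reach the same state of $\mathbf H$ exactly when they reach the same plant state and have the same continuations in $E$.

### B. Channels and Local Controllers

A *network* consists of a strongly connected digraph on $\{1,\dots,N\}$, a bound $d_e\in\{1,2,\dots,\infty\}$ for each edge $e$, and a nonempty set $F$ of *forcers*. Only agents in $F$ may have forcible events. Let $\mathrm{dist}(j,i)$ be the least sum of bounds along a path from $j$ to $i$, with $\mathrm{dist}(i,i)=0$. This number may be infinite.

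A *local controller* $\mathbf{LOC}_i$ is a deterministic automaton, possibly infinite, with an initial state and marker states. Its state includes the state of $\mathbf G_i$. Its transitions are labeled by events of $\Sigma_i$, by receptions of messages, or by private internal events. Any transition may send finitely many messages along outgoing edges. At every state all receptions are defined, and the enabled events of $\Sigma_i$ form a pattern.

Each edge carries a reliable FIFO queue of unlimited capacity. A message is sent with age $0$. It is *due* when its age equals $d_e$. A *configuration* of $\mathcal C=(\mathbf{LOC}_1,\dots,\mathbf{LOC}_N)$ lists the controller states and the queues. There are three kinds of step.

- One controller executes an event of its set $A_i$.
- One controller executes an internal event, or receives the message at the head of an incoming queue. These steps are *hidden*.
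- All controllers execute $tick$, provided that no message is due. Every age then increases by one, including the ages of messages sent in this step.

Initially the queues are empty; call this configuration $c_0$. Write $c\overset{s}{\Rightarrow}c'$ if some run from $c$ to $c'$ spells $s\in\Sigma^*$ when its hidden steps are erased. A configuration is *marked* if all controller states are marked and all queues are empty. Let $L_m(\mathcal C)$ be the set of strings leading from $c_0$ to a marked configuration.

**Definition 1.** $\mathcal C$ is a *solution* for $E$ if $L_m(\mathcal C)\subseteq E$ and a marked configuration is reachable from every reachable configuration. Its *behavior* is $L_m(\mathcal C)$. A solution is *delay-robust* if

$$c_0\overset{s}{\Rightarrow}c\ \text{ and }\ sw\in L_m(\mathcal C)\quad\text{imply}\quad c\overset{w}{\Rightarrow}c'\ \text{ for some marked }c'.$$

A *delay-robust implementation* of a nonblocking supervisor $\mathbf{SUP}$ is a delay-robust solution with behavior $E=L_m(\mathbf{SUP})$.

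The last notion consists of the correctness, completeness and observer conditions of [4], with all hidden steps projected out. The remaining condition of [4], that a channel never blocks its sender, holds automatically here.

*Remark 1.* A solution stays within the prefix closure $\overline E$ under every permitted delay. Nonblocking and completeness assert only that certain continuations are possible, and those continuations may use fast deliveries. This is also the convention of [4], and our results depend on it.

## III. Synthesis on Ordered Networks

**Definition 2.** A network is *ordered* if $\mathrm{dist}(i,j)<\infty$ or $\mathrm{dist}(j,i)<\infty$ for all $i,j\in F$.

Every network with one forcer is ordered, and so is every network whose bounds are all finite. In an ordered network we number the agents so that $F=\{1,\dots,n\}$ and $\mathrm{dist}(i,i+1)<\infty$ for $i<n$. Agent $1$ is the *root*.

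We now describe what can happen after the root has learned the local strings of all agents, up to the next time it does so.

**Histories and views.** Fix a plant state $q$. An *offer* is a pair $(j,\sigma)$, where either $\sigma\in A_j$ is defined at $q$, or $\sigma=\epsilon$. It allows agent $j$ to begin with one special step $\star$, whose effect on the plant is $\sigma$.

A *history* is a string $g$ over $\Sigma\cup\{\star\}$ with the following properties:

- The symbol $\star$ occurs at most once, and only before all symbols of $\Sigma_j$. It does not occur if there is no offer.
- The string $\hat g$ obtained by replacing $\star$ with $\sigma$ is defined in $\mathbf G$ from $q$.

In $P_j$ and $\sim$ we count $\star$ as a symbol of agent $j$.

Let $g|_l^m$ be the prefix of $P_lg$ ending with its $m$-th tick, or $\epsilon$ if $m\le0$. If $g$ contains $k$ ticks, the *view* of agent $i$ is

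$$V_i(g)=\Big(P_ig,\ \big(g|_l^{\,k+1-\mathrm{dist}(l,i)}\big)_{l\ne i}\Big).$$

Thus agent $i$ sees its own string, and the string of agent $l$ through interval $k-\mathrm{dist}(l,i)$.

**Positions.** A *belief* is a nonempty set $B\subseteq X$ whose members have the same plant state. For a history $g$ from that state, put

$$B\circ g=\{\xi(x,\hat h): x\in B,\ h\sim g\}.$$

This is again a belief. It records the uncertainty that remains when all local strings are known.

A view of a forcer $i$ is *early* if it contains no $\star$ and its history has fewer than $\mathrm{dist}(1,i)$ ticks. At such a view, agent $i$ may not yet have heard of a new decision by the root. A *commitment* at $q$ assigns a pattern to each early view of each forcer. There are finitely many commitments.

A *position* is a pair $z=(B,p)$ of a belief and a commitment at its plant state. It is *initial* if $B=\{x_0\}$ and *final* if $B\subseteq X_m$.

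**Definition 3.** A *plan* $\pi$ at $(B,p)$ consists of at most one offer and a map $f_i$ for each forcer $i$. The map $f_i$ assigns a pattern to every view of agent $i$ and agrees with $p$ on early views.

The *plays* of $\pi$ are defined inductively. The empty history is a play. If $g$ is a play and $g\alpha$ is a history, then $g\alpha$ is a play in each of these cases:

- $\alpha$ is $\star$ or an uncontrollable event;
- $\alpha\in A_i\cap f_i(V_i(g))$ for a forcer $i$;
- $\alpha=tick$, and $tick\in f_i(V_i(g))$ for all forcers $i$.

If $h$ contains no $\star$, then $V_i(gh)$ is determined by $V_i(h)$ and the $\sim$-class of $g$. We may therefore define a commitment $\pi/g$ at the plant state after $g$ by

$$(\pi/g)(V_i(h))=f_i(V_i(gh))\qquad\text{for early views }V_i(h). \tag{1}$$

The position after $g$ is $\mathrm{pos}(g)=(B\circ g,\pi/g)$. It depends only on the $\sim$-class of $g$, and $\mathrm{pos}(\epsilon)=(B,p)$.

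**Definition 4.** Let $\mathcal Z$ be a set of positions. A plan is *$\mathcal Z$-safe* if $\mathrm{pos}(g)\in\mathcal Z$ for every play $g$. If $g\in\{\star,tick\}$ is a play of a $\mathcal Z$-safe plan at $z$, there is a *$\mathcal Z$-move* from $z$ to $\mathrm{pos}(g)$ with label $\hat g$.

Deleting the offer from a safe plan leaves a safe plan. A sequence of moves with label $w$ takes the belief $B$ to $\xi(B,w)$.

Let $K_{\mathcal Z}(z)$ be the regular language of labels of $\mathcal Z$-move sequences from $z$ to final positions. Define

$$\begin{aligned}
\Phi(\mathcal Z)&=\{z\in\mathcal Z:\ z\text{ has a }\mathcal Z\text{-safe plan and }K_{\mathcal Z}(z)\neq\emptyset\},\\
\Psi(\mathcal Z)&=\big\{z=(\{x\},p)\in\Phi(\mathcal Z):\ K_{\mathcal Z}(z)=\{w:\xi(x,w)\in X_m\}\big\}.
\end{aligned}$$

Both operators are monotone and map each set into itself. Every fixed point of $\Psi$ is a fixed point of $\Phi$.

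The next three lemmas hold on ordered networks. They are proved in Appendices A–C.

**Lemma 1.** *Given $\mathcal Z$, one can compute the positions that have a $\mathcal Z$-safe plan, the $\mathcal Z$-moves, and finite-state plans witnessing them.*

**Lemma 2.** *For every solution $\mathcal C$ there are a set $\mathcal Z=\Phi(\mathcal Z)$ and an initial position $z_0\in\mathcal Z$ with $L_m(\mathcal C)\subseteq K_{\mathcal Z}(z_0)$. If $\mathcal C$ is delay-robust and has behavior $E$, then $\mathcal Z$ can be chosen with $\mathcal Z=\Psi(\mathcal Z)$.*

**Lemma 3.** *Let $\mathcal Z=\Phi(\mathcal Z)$ and let $z_0\in\mathcal Z$ be initial. One can construct a solution $\mathcal C$ with $K_{\mathcal Z}(z_0)\subseteq L_m(\mathcal C)$ and the following property. Whenever $c_0\overset{s}{\Rightarrow}c$, there is $z=(B,p)\in\mathcal Z$ such that $\xi(x_0,s)\in B$ and every $w\in K_{\mathcal Z}(z)$ leads from $c$ to a marked configuration.*

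**Algorithm 1**

1. Starting from the set of all positions, iterate $\Phi$ until it stabilizes. Call the result $\mathcal Z_\Phi$.
2. Output the inclusion-maximal languages among the $K_{\mathcal Z_\Phi}(z_0)$, where $z_0\in\mathcal Z_\Phi$ is initial.
3. Compute $\mathcal Z_\Psi$ in the same way from $\Psi$. Return *true* if it contains an initial position, and *false* otherwise.

**Theorem 1.** *Let the network be ordered.*

*(i) Algorithm 1 outputs finitely many regular languages. Each is the behavior of a solution, which can be constructed. The behavior of every solution is contained in one of them. In particular, a solution exists if and only if the list is nonempty.*

*(ii) For $E=L_m(\mathbf{SUP})$, Step 3 returns true if and only if $\mathbf{SUP}$ has a delay-robust implementation.*

*Proof.* The algorithm is effective by Lemma 1, and it terminates because there are finitely many positions. By monotonicity, $\mathcal Z_\Phi$ and $\mathcal Z_\Psi$ are the largest fixed points of their operators.

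By Lemma 2, every behavior is contained in an output language. Let $K$ be an output language. Lemma 3 gives a solution whose behavior contains $K$. That behavior lies in some output language, so by maximality it equals $K$. This proves (i).

The condition in (ii) is necessary by Lemma 2. Conversely, apply Lemma 3 to $\mathcal Z_\Psi$. The resulting solution has behavior $E$. After a string $s$, the language $K_{\mathcal Z_\Psi}(z)$ in that lemma consists of all continuations of $s$ in $E$. Hence the solution is delay-robust. ∎

The hypothesis on the network is exact, as the next result shows. Its proof is in Appendix D.

**Theorem 2.** *Fix any network that is not ordered. It is undecidable, given $\mathbf G$ and $E$, whether a solution exists. It is also undecidable, given $\mathbf G$ and $\mathbf{SUP}$, whether $\mathbf{SUP}$ has a delay-robust implementation.*

## IV. Optimal Behavior and Maximal Delay Bound

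Suppose now that $F=\{1\}$. The transformer studied in [4] is of this kind, since all its forcible events belong to the tap-changer. Put $D_j=\mathrm{dist}(j,1)$ and $D=(D_2,\dots,D_N)$.

Call $E$ *order-insensitive* if any $s,s'\in\overline E$ with $s\sim s'$ have the same continuations in $E$. Such a specification may forbid one ordering of two events, but it does not distinguish between orderings that it allows. Buffer constraints and forbidden plant states are examples.

**Theorem 3.** *Let $F=\{1\}$, and suppose that a solution exists. Then one solution has a behavior $K^*(D)$ containing the behaviors of all solutions. This language is recognized by a computable subautomaton of $\mathbf H$, and it depends on the network only through $D$. If $E$ is order-insensitive, then $K^*(D)$ is the behavior of a delay-robust solution.*

*Proof.* The root has no early views, so the only commitment is the empty one. Positions are therefore beliefs, and $\{x_0\}$ is the only initial position. Theorem 1 now gives the optimum.

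A move from $\{x\}$ with label $\sigma$ leads to $\{\xi(x,\sigma)\}$. Hence the moves between singletons, apart from $\epsilon$-selfloops, form a subautomaton of $\mathbf H$. The network enters the definitions only through $V_1$, that is, through $D$.

Let $E$ be order-insensitive. Every state in a belief of $\mathcal Z_\Phi$ is coreachable. So if $\{x\}\circ g\in\mathcal Z_\Phi$, its members are reached by $\sim$-equivalent strings of $\overline E$, and they coincide. Thus the singletons of $\mathcal Z_\Phi$ form a fixed point of $\Phi$ with the same moves between them.

Apply Lemma 3 to this fixed point. The solution has behavior $K^*(D)$. After a string $s$, the position $z$ in that lemma is $\{\xi(x_0,s)\}$, and its language contains every continuation of $s$ in $K^*(D)$. So the solution is delay-robust. ∎

We next determine how the optimum varies with $D$. A *query* specifies a set $\mathcal Z$, a belief $B$, at most one offer, and $g\in\{\epsilon,\star,tick\}$. It is *true at $D$* if some $\mathcal Z$-safe plan at $B$ with that offer has $g$ as a play.

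There are finitely many queries. They are decidable by the proof of Lemma 1, and their answers determine all outputs of Algorithm 1. Write $D\wedge m$ for the vector with entries $\min(D_j,m)$.

**Lemma 4.** *There is an integer $m$ such that, for all $D$, every query has the same answer at $D$ and at $D\wedge m$.*

*Proof.* Decreasing $D$ refines the views. So a query that is true at $D$ is true at all smaller vectors.

Suppose that a query is true at $D\wedge m$ for every $m$. Histories with fewer than $m$ ticks have the same views under $D$ and $D\wedge m$. Hence, for each $m$, patterns can be assigned to these views so that $g$ is a play and all plays with fewer than $m$ ticks stay in $\mathcal Z$. These assignments form an infinite, finitely branching tree under restriction. By König's lemma, the query is true at $D$.

For each query, the finite vectors at which it is false form an upward-closed set. By Dickson's lemma this set has finitely many minimal elements. Let $m$ bound all their entries, over all queries. If a query is false at $D$, it is false at some finite vector below $D$, by the preceding paragraph. It is therefore false at a minimal element below $D\wedge m$, and hence at $D\wedge m$. ∎

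Fix a graph and give all edges the same bound $d$. The *maximal delay bound* $d_{max}$ of $\mathbf{SUP}$ is the supremum of the finite $d$ for which $\mathbf{SUP}$ has a delay-robust implementation, or $0$ if there is none. Unlike the bound in [4], it does not refer to particular controllers.

**Algorithm 2**

1. Set $m=1$.
2. Test whether all queries have the same answers at $D$ and $D\wedge m$, for every $D\in\{1,\dots,m,\infty\}^{N-1}$. If not, increase $m$ by one and repeat.
3. Run Algorithm 1 for each $D\in\{1,\dots,m\}^{N-1}$, and output the table of results.

**Theorem 4.** *Let $F=\{1\}$. Algorithm 2 terminates, and for every $D$ the results of Algorithm 1 are given by the table entry at $D\wedge m$. In particular, $d_{max}$ is computable. If $d_{max}=\infty$, then a single implementation is delay-robust with unbounded delay on all channels.*

*Proof.* Termination follows from Lemma 4. Given $D$, obtain $D'$ by replacing the entries larger than $m$ with $\infty$. Then $D\wedge m\le D\le D'$. The answers at the two ends agree by Step 2, so they also agree at $D$.

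With a uniform bound $d\ge m$, including $d=\infty$, we have $D\wedge m=(m,\dots,m)$. It therefore suffices to inspect $d=1,\dots,m$. ∎

*Remark 2.* If the plant has no forcible events, then $K^*(D)$ does not depend on $D$. Indeed, consider the map $f_1$ that enables only uncontrollable events and $tick$. It uses no remote information, and its plays are plays of every plan with the same offer.

The assumption of a single forcer cannot be dropped. The following result is proved in Appendix D.

**Theorem 5.** *(i) On every network with at least two forcers, there is a solvable problem that has no largest behavior.*

*(ii) For two agents, both forcers, $d_{max}$ is not computable, although implementability is decidable for each finite $d$.*

## V. Case Study: A Tap-Changer with a Remote Feeder

### A. Model Description

The tap-changer $\mathbf G_1$ has one prohibitible and forcible event $\lambda$ (lower the tap). The feeder $\mathbf G_2$ has a prohibitible event $\kappa$ (connect), after which an uncontrollable event $\omega$ (overvoltage) may occur. Each event occurs at most once, $tick$ is always possible, and all states are marked. Let $F=\{1\}$ and $D=\mathrm{dist}(2,1)$.

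Fix $T\ge1$. Specification $E_1$ allows at most $T$ ticks after $\omega$ as long as $\lambda$ has not occurred. Specification $E_2$ also forbids $\lambda$ before $\omega$. Both are prefix-closed and order-insensitive. Let $\mathcal Z$ be the set of all final beliefs.

### B. Optimal Behaviors

For $E_1$, forcing $\lambda$ at once, if it has not yet occurred, is $\mathcal Z$-safe with any offer. Where $tick$ is legal, it is also safe to allow one tick and then force $\lambda$. Thus every legal transition is a move. We obtain $K^*(D)=E_1$ for all $D$, and $d_{max}=\infty$. The controller acts as a watchdog: it postpones $\lambda$ only on the strength of a recent snapshot.

No scheme in which the feeder merely announces $\kappa$ and $\omega$ achieves this when $D>T$. Such a scheme must allow $\kappa\,tick^{T+1}$. If the announcement of $\omega$ is delayed, it then also allows the illegal string $\kappa\,\omega\,tick^{T+1}$.

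For $E_2$ with $D\le T$, it is safe to force $\lambda$ as soon as the belief or the view shows $\omega$. As before, one legal tick may be allowed at the start. Hence $K^*(D)=E_2$.

If $D>T$, consider the state just after $\kappa$. The histories $tick^k$ and $\omega\,tick^k$ have the same view for $k\le T$. Enabling $\lambda$ is illegal in the first, so the $(T+1)$-th tick cannot be preempted in the second. Therefore $\kappa$ is never offered and $K^*(D)=tick^*$. Here $d_{max}=T$, whatever protocol is used.

## VI. Conclusions

We have characterized the strongly connected networks on which nonblocking distributed control and delay-robust implementation of TDES are decidable, when controllers and messages are unrestricted. The deciding property is that bounded-delay paths order the forcers. On these networks all maximal behaviors can be computed. With one forcer there is a single optimum, whose dependence on the delays is also computable.

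The controllers constructed here store their logs and are not finite-state. We have not tried to minimize their memory or the running time of the algorithms. Channels with positive minimum delay, and networks that are not strongly connected, remain to be studied.

## Appendix A: Proof of Lemma 1

We use the following result [15, Theorem 5], which builds on [11], [12]. Consider a synchronous game on a finite graph, played by a team against Nature, with finite action and observation sets, perfect recall, and an $\omega$-regular winning condition. Suppose that histories indistinguishable to player $i+1$ are always indistinguishable to player $i$. Then the existence of a winning strategy profile is decidable. If one exists, a finite-state one can be constructed.

Fix $(B,p)$ and at most one offer. Optionally, fix also $g\in\{\star,tick\}$ and a target position. We build a game that the team wins exactly when there is a $\mathcal Z$-safe plan with that offer, in which $g$ is a play leading to the target.

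*Inputs and observations.* The players are the forcers. In round $k=0,1,\dots$ they choose actions. Nature then chooses an input $u_k$, a tuple of local strings for interval $k$. These strings have bounded length, so there are finitely many inputs.

Let $W_i(k)$ be the view of agent $i$ just after the $k$-th tick. It consists of its own components of $u_0,\dots,u_{k-1}$ and, for $l\ne i$, the $l$-components of $u_0,\dots,u_{k-\mathrm{dist}(l,i)}$. It is empty for $k\le0$.

Let $\Delta\ge1$ bound all finite distances, and put $L_i=(n-i)\Delta$. Using a finite buffer, arrange that player $i$ has observed exactly $W_i(k-L_i)$ when it acts in round $k$.

Since $\mathrm{dist}(i,i+1)\le\Delta$, the triangle inequality shows that $W_{i+1}(k)$ determines $W_i(k-\Delta)$. Hence the information of player $i+1$ determines that of player $i$, as required.

*Actions.* In round $k$, player $i$ announces a table. The table assigns a subset of $\Sigma_i$ to every way of prolonging $W_i(k-L_i)$ to a view with between $k$ and $k+\Delta$ ticks. A prolongation is a tuple of suffixes of bounded length, so there are finitely many tables. Entries that are not views of histories will not affect the plan.

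*Winning condition.* The team must meet four requirements.

1. Successive tables of each player agree on their common domain.
2. The entry in round $k$ for the view of a history with $k$ ticks is a pattern.
3. The first tables agree with $p$. If $g$ was specified, they make $g$ a play that leads to the target.
4. If the first $k$ complete intervals form a play, then every play extending them without a tick leads to a position in $\mathcal Z$.

A finite automaton can check these requirements. It stores the previous tables, a bounded number of recent inputs, whether the complete intervals form a history and a play, and the belief after them. Being a play does not depend on the interleaving within an interval, because no view includes another agent's current interval. The commitments in requirements 3 and 4 can be read from the current tables, since $\mathrm{dist}(1,i)\le\Delta$ for every forcer $i$.

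A suitable plan yields a winning profile: announce its values, with $\emptyset$ in all other entries.

Conversely, take a winning profile. For a view $v$ with $k$ ticks, let $f_i(v)$ be its entry in round $k$. This is well defined because $v$ determines $W_i(k-L_i)$. Apply requirement 1 along a history with view $v$. It shows that every earlier entry for $v$ also equals $f_i(v)$. Requirements 2–4 then say that the maps $f_i$ form a suitable plan.

There are finitely many choices of position, offer, $g$ and target, so the lemma follows. ∎

## Appendix B: Proof of Lemma 2

We first study runs in which messages wait until they are due. This part applies to any network.

Whenever an event is defined in $\mathbf G_i$ but disabled by $\mathbf{LOC}_i$, add a *fictitious* transition for it. This transition leads into a copy of $\mathbf G_i$ that enables all defined events, ignores incoming messages and sends none. Fictitious transitions do not count as enabled.

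Fix a configuration $c$. Optionally, fix also a step $t$ from $c$, other than a tick, taken by some $\mathbf{LOC}_j$. It determines the offer $(j,\sigma)$, where $\sigma$ is the event of $t$, or $\epsilon$ if $t$ is hidden. The *slow run* of a history $g$ from $c$ is defined as follows.

1. Each controller receives its due messages, taking its incoming edges in a fixed order. If $g$ contains $\star$, then $\mathbf{LOC}_j$ postpones this.
2. The symbols of $g$ are executed in order. The symbol $\star$ means the step $t$, after which $\mathbf{LOC}_j$ receives its due messages.
3. After every tick, each controller receives its due messages in the same fixed order.

This run exists. The step $t$ is still available when needed, because $\mathbf{LOC}_j$ has not moved. Due messages are at the heads of their queues. New messages are not due before the next tick, since $d_e\ge1$.

Let $c_g$ be the last configuration of the run. It has no due messages.

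**Lemma 5.** *The sequence of transitions of $\mathbf{LOC}_i$ in the slow run of $g$ depends only on $V_i(g)$. If $g\sim h$, then $c_g=c_h$.*

*Proof.* We show by induction on $k$ that the transitions of $\mathbf{LOC}_i$ through interval $k$ are determined by the symbols of each agent $l$ through interval $k-\mathrm{dist}(l,i)$.

In interval $k$, controller $\mathbf{LOC}_i$ executes its own symbols and receives its due messages. A due message on $e=(l',i)$ was either present in $c$ or sent in interval $k-d_e<k$. By induction, the messages sent in that interval are determined by the symbols of each agent $l$ through interval

$$k-d_e-\mathrm{dist}(l,l')\ \le\ k-\mathrm{dist}(l,i).$$

Only $t$ can have removed a message early, and the receiver's own symbols show whether it took $t$. This proves the first claim.

If $g\sim h$, then all views agree. The contents of each queue are determined by the transitions of its sender and its receiver. Hence $c_g=c_h$. ∎

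By Lemma 5 we may define $f_i(V_i(g))$ as the pattern enabled by $\mathbf{LOC}_i$ in $c_g$. An early view of $g$ is also a view of $\hat g$. So the restriction of these maps to early views does not depend on $t$. Call this commitment $p(c)$, and call the resulting plan $\pi(c,t)$.

If $h$ contains no $\star$, then $c_{gh}=(c_g)_h$. By (1),

$$\pi(c,t)/g=p(c_g). \tag{2}$$

The slow run of a play $g$ uses no fictitious transition. To see this, let $\alpha\neq\star$ follow the prefix $h$ in $g$. The slow run of $g$ extends that of $h$, unless $\star$ comes later. In that case $\alpha$ lies in interval $0$ and belongs to an agent other than $j$, which is unaffected by $\star$ in that interval.

In both cases, each controller executing $\alpha$ does so from its state in $c_h$. Uncontrollable events are always enabled, and a non-forcer cannot disable $tick$. All other cases follow from the definition of $f_i$.

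By Lemma 5 we conclude that

$$c\overset{\hat h}{\Rightarrow}c_g\qquad\text{for every play }g\text{ and every }h\sim g. \tag{3}$$

Now let $\mathcal C$ be a solution. For reachable $c$, put $X(c)=\{\xi(x_0,s):c_0\overset{s}{\Rightarrow}c\}$, and define

$$\mathcal Z=\{(B,p(c)):\ c\text{ reachable},\ \emptyset\ne B\subseteq X(c)\}.$$

By (3), $B\circ g\subseteq X(c_g)$ for every play $g$. Together with (2), this shows that $\pi(c,t)$ is a $\mathcal Z$-safe plan at $(B,p(c))$.

Every step from $c$ to $c'$, with label $\sigma\in\Sigma\cup\{\epsilon\}$, therefore gives a $\mathcal Z$-move

$$(B,p(c))\ \longrightarrow\ (\xi(B,\sigma),p(c')).$$

For a tick, use the plan without an offer and the play $g=tick$. For any other step $t$, use $\pi(c,t)$ and the play $g=\star$. In both cases $c_g=(c')_\epsilon$, so $p(c_g)=p(c')$.

From every reachable $c$ there is a run to a marked configuration $c'$, and $X(c')\subseteq X_m$. This run gives a move sequence to a final position. Hence $\mathcal Z=\Phi(\mathcal Z)$. The same argument gives $L_m(\mathcal C)\subseteq K_{\mathcal Z}(z_0)$ for $z_0=(\{x_0\},p(c_0))$.

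Finally, let $\mathcal C$ be delay-robust with behavior $E$. If $c_0\overset{s}{\Rightarrow}c$, the continuations of $s$ in $E$ are exactly the strings leading from $c$ to a marked configuration. So $X(c)$ is a singleton, and each such continuation labels a move sequence. Thus $\mathcal Z=\Psi(\mathcal Z)$. ∎

## Appendix C: Proof of Lemma 3

For each $z\in\mathcal Z$, use Lemma 1 to fix a finite *menu* of $\mathcal Z$-safe plans. The menu contains a plan without an offer and a witness for every move from $z$.

Messages travel along fixed shortest paths. An intermediate controller forwards a message in the transition that receives it. Hence delivery between any two controllers is FIFO. Messages from the root to itself are processed at once.

### The protocol

Each controller keeps a *log* of the symbols it has executed. The root issues numbered *records*. Record $m$ specifies a moment $T_m$, called a *cut*, by giving the lengths of all logs at that moment. It also specifies a position $z_m$ and a plan $\pi_m$ from its menu.

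Record $0$ is known to everyone. It specifies the initial moment, the position $z_0$ and a plan without an offer.

*(P1) Reports.* At each tick, every controller sends its log to each forcer at finite distance. The root attaches all records issued so far.

In interval $k$, the *data* of forcer $i$ consist of its own log and, for each $l\ne i$ with $\mathrm{dist}(l,i)\le k$, the report sent by $l$ at tick number $k+1-\mathrm{dist}(l,i)$. The root's data also include its own records. Reports that arrive early are stored until they are needed.

*(P2) Decisions.* A forcer with complete data finds the latest record in its data, or record $0$ if there is none. It applies that record's plan to its view of the history since that record's cut.

Every other controller enables just the uncontrollable events and $tick$, where defined. In addition, a controller holding a permit under (P5) enables the permitted event.

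*(P3) Snapshots.* When idle, the root may start an *attempt* by an internal event. It probes all controllers and waits for all replies. It then probes them all again and waits for the replies. A controller answers a probe with its log and discards any permit.

The root ends the attempt by an internal event, which either aborts or commits. It may commit only if each controller returned the same log twice and the root's own log has not changed since the attempt began.

*(P4) Commit.* The new cut is the moment when the second probes were sent. Logs only grow, so the replies are exactly the logs at that moment. They determine, up to $\sim$, the history $g$ since the previous cut.

The root computes $\mathrm{pos}(g)$ under the previous plan, chooses any plan from the menu of that position, and issues the next record. If the chosen plan has an offer $(j,\sigma)$, the root sends the record to $j$ as a *grant*.

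*(P5) Grants.* Controller $j$ ignores a grant if its log has changed since the cut. Otherwise, if $\sigma=\epsilon$, it immediately logs $\star$.

If $\sigma\ne\epsilon$, it instead holds a *permit* for $\sigma$ until its log changes or it is probed. An occurrence of $\sigma$ under the permit is logged as $\star$. Every logged $\star$ carries its record.

*(P6) Marking.* A controller other than the root is marked if its log equals its last reply. The root is marked if it is idle, its last attempt committed to a final position, and its log has not changed since that cut.

All enabled sets in (P2) are patterns, so these rules define local controllers. We note two consequences of the rules.

First, if a forcer's data are incomplete, then a missing report has used up the total delay bound of its path and is due. So no tick can occur.

Second, a grant reaches its recipient before any later probe, and that probe cancels any permit. Hence a $\star$ carrying record $m$ is its agent's first symbol after $T_m$, and it precedes that agent's first reply in any later attempt.

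### Safety

Let $M$ be the number of the latest record. Let $g_m$ be the history between $T_m$ and $T_{m+1}$, with $g_M$ extending to the present. We prove the following invariant by induction along the run.

> Each $g_m$ is a play of $\pi_m$, each $z_m$ lies in $\mathcal Z$, and the true state of $\mathbf H$ at $T_m$ belongs to the belief of $z_m$.

Write $f_i^m$ for the maps of $\pi_m$. We first show that, while the invariant holds,

$$\text{a forcer }i\text{ with complete data computes }f_i^M(V_i(g_M)). \tag{4}$$

Let $r$ be the latest record in its data. Put $h_m=\hat g_m\cdots\hat g_M$ and $h_{M+1}=\epsilon$. No $\star$ of a later record occurs in the data, so the forcer computes $f_i^r(V_i(g_rh_{r+1}))$. If $r=M$, we are done. This is always the case for the root.

Let $r<m\le M$. Record $m$ was issued in the interval containing $T_m$, and it is absent from the data. By (P1), fewer than $\mathrm{dist}(1,i)$ ticks have occurred since $T_m$. Also, $V_i(g_mh_{m+1})$ contains no $\star$. This view is therefore early and equals $V_i(h_m)$.

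The commitment of $z_m$ is $\pi_{m-1}/g_{m-1}$. By (1),

$$f_i^m(V_i(g_mh_{m+1}))=f_i^{m-1}(V_i(g_{m-1}h_m)).$$

Chaining these equalities for $m=M,\dots,r+1$ proves (4).

By (4) and the two consequences noted above, every newly logged symbol extends $g_M$ to a play.

It remains to consider a commit. The new cut splits the current history as $g'g''$. The prefix $g'$ is a play of a safe plan. Hence $\mathrm{pos}(g')\in\mathcal Z$, and its belief contains the true state at the cut.

The suffix $g''$ contains no tick, no event of the root and no $\star$. Consider a prohibitible event in it, following a prefix $h$ of $g''$. By (4), some forcer $i\ne1$ executed this event under $f_i^M(V_i(g'h))$. The view $V_i(h)$ is early, so by (1) this pattern equals $f_i^{M+1}(V_i(h))$. Thus $g''$ is a play of the new plan, and the invariant is preserved.

In a marked configuration, all logs are as they were at the last cut, and $z_M$ is final. The invariant therefore gives $L_m(\mathcal C)\subseteq E$.

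### Reaching marked configurations

Start from any reachable configuration. Deliver all messages and end any attempt in progress. Then run a new attempt using only hidden steps. No log changes, so the root can commit. It computes a position $z\in\mathcal Z$ whose belief contains the true state. From $c_0$, this position is $z_0$.

Consider a move from $z$ to $z'$, witnessed by a plan $\pi$ in the menu and a play $g\in\{\star,tick\}$. Commit to $\pi$ and deliver all messages.

- If $g=\star$, the grant is accepted and the special step can be executed.
- If $g=tick$, all data are complete and all queues are empty. By (4), the tick can be executed.

A further attempt now computes $z'$. In this way every move sequence from $z$ can be followed. At a final position, committing to a plan without an offer and emptying the queues gives a marked configuration.

Since $K_{\mathcal Z}(z)\ne\emptyset$, the system is a solution, and it has the stated properties. ∎

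## Appendix D: Proofs of Theorems 2 and 5

### Proof of Theorem 2

Choose forcers $a,b$ with $\mathrm{dist}(a,b)=\mathrm{dist}(b,a)=\infty$. All other agents will have only the event $tick$.

Take a finite nonempty set of tiles with horizontal and vertical matching relations. Whether it tiles the plane is undecidable [19]. By compactness, it tiles the plane exactly when it tiles $\mathbb N^2$, and exactly when it tiles all finite squares.

Agent $i\in\{a,b\}$ has uncontrollable events $\alpha_i^0,\alpha_i^1,\beta_i$. It can execute one $\alpha$-event and one $\beta_i$, in either order and at any times. It is then *ready*. Its coordinates $(m_i,n_i)$ are the intervals in which these two events occurred.

A ready agent can give one *answer*, which is either a tile or a guess $y\in\{0,1\}$. All answers are prohibitible and forcible. The event $tick$ is always defined, and all states are marked.

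The specification $E$ imposes three conditions.

1. No tick occurs while an agent is ready and has not answered.
2. A guess $y$ occurs only after the other agent has executed its event $\alpha^y$.
3. Suppose that both answers are tiles. If $(m_b,n_b)-(m_a,n_a)$ is $(0,0)$, they are equal. If it is $(1,0)$, they match horizontally. If it is $(0,1)$, they match vertically.

This language is prefix-closed. It is regular because the differences need only be counted up to a threshold. It is also controllable in the sense of [5], since a ready agent always has a legal answer. Hence $E=L_m(\mathbf{SUP})$ for a nonblocking supervisor $\mathbf{SUP}$.

*A solution yields a tiling.* Consider slow runs from $c_0$. By Lemma 5, the state of $\mathbf{LOC}_i$, for $i\in\{a,b\}$, depends only on its own local string.

Let agent $i$ execute $\alpha_i^0$ in interval $m$ and $\beta_i$ in interval $n$, with $\alpha_i^0$ first if $m=n$. Let the other agent only tick. No controller can preempt $tick$ before agent $i$ is ready. At that point $\mathbf{LOC}_i$ must preempt it, and so must enable an answer. Guesses are illegal in this run, so it enables some tile $\tau_i(m,n)$.

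Now let both agents proceed in this way, with arbitrary coordinates. Each can answer with its tile as soon as it is ready. Condition 3 shows that $\tau_a=\tau_b$ and that this map is a tiling.

*A tiling $\tau$ yields a delay-robust implementation.* The two controllers share one token, which its holder may pass on by an internal event. The token carries the sender's local string. It also states whether the sender knows the recipient's $\alpha$-event. All states are marked.

Controller $i$ preempts $tick$ exactly while it is ready and has not answered. During that time it enables:

- (a) the tile $\tau(m_i,n_i)$, if it does not know the other agent's $\alpha$-event;
- (b) the correct guess, if it does know that event;
- (c) all tiles, if it holds the token and the token says that the other agent knows $i$'s $\alpha$-event and has not answered;
- (d) all legal tiles, if it knows the other agent's answer.

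Either (a) or (b) applies, so the enabled set is a pattern. Conditions 1 and 2 hold by construction. Condition 3 holds if both tiles are given under (a), or if one is given under (d).

In the remaining case, some agent $i$ uses (c), and the other uses (a) or (c). When the other agent last sent the token before $i$'s answer, it knew $i$'s $\alpha$-event and had not answered. So it cannot use (a). The token can return to it only after $i$ has answered, and will then say so. Hence it cannot use (c) either, and this case does not arise.

From any reachable configuration, the token can be passed back and forth until both controllers are up to date. It can then be left with either of them, and all legal answers of that agent are enabled. Legal ticks are enabled once the queues are empty. The implementation is therefore delay-robust, with behavior $E$.

A delay-robust implementation is itself a solution. So both properties in the theorem are equivalent to the existence of a tiling. ∎

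### Proof of Theorem 5

(i) The argument is a form of the coordinated attack argument [20]. Take forcers $a,b$. Each has two prohibitible and forcible events, labeled $0$ and $1$, and can execute one of them once. The event $tick$ is always defined, all plant states are marked, and the other agents only tick.

Let $E$ require both forcers to act before the first tick, with the same label. For either label, forcing that label at both agents gives a solution. We show that no solution uses both labels.

Let $c$ be reachable by hidden steps alone. No message is due before the first tick. So one of $a,b$ must preempt $tick$ in $c$, and it enables an event. After executing that event it can no longer preempt $tick$. The other controller, whose state is unchanged, must then do so.

Thus both controllers enable events in $c$. Any enabled event of one can be followed by any enabled event of the other, so all these events have the same label. A hidden step changes the state of only one controller, and so preserves this label. The label is therefore fixed by $c_0$.

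(ii) Use the tiling instance with two agents and both bounds equal to $d$. If a tiling exists, the token protocol is a delay-robust implementation for every $d$.

Conversely, in intervals $0,\dots,d-1$ neither view contains any symbol of the other agent. The argument above therefore turns a solution for $d$ into a tiling of the $d\times d$ square. Hence $d_{max}=\infty$ exactly when a tiling of $\mathbb N^2$ exists, and $d_{max}$ is not computable.

For each finite $d$ the network is ordered, so implementability is decidable by Theorem 1. ∎
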